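# Strong Consistency of the AIC, BIC and $C_p$ in High-Dimensional Multivariate Linear Regression without a Fourth Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AIC, BIC and $C_p$ are standard tools for choosing predictors in multivariate linear regression. Bai, Fujikoshi and Hu characterized their strong consistency when the numbers of responses and predictors are proportional to the sample size $n$. They assumed four error moments and conjectured that two suffice. We show that the conjecture is false for general designs and true for designs with small leverages, and we find the thresholds. Suppose that the errors have $r\in[2,4)$ moments. Let $\rho=4/r-1$, let $c$ be the limiting ratio of the number of responses to $n$, and let $\mu_n$ be the coherence of a well-conditioned design. The fourth-moment characterization of the AIC remains valid if $2\rho\limsup\mu_n\log n<2c+\log(1-c)$, under a mild condition on the signal directions. For weak consistency the factor $2$ on the left and the signal condition both disappear. Both constants are sharp. For $C_p$ the sharp condition is $\mu_n=O(n^{-\rho})$. The main step is an expansion of the likelihood that holds simultaneously for all submodels, for every design and every error law with finite variance.

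## 1. Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to an $n\times k$ design $X=(x_1,\dots,x_k)$ by
$$Y=X\Theta+E,$$
where $\Theta$ is the $k\times p$ coefficient matrix and $E=(e_{il})$ contains the errors. The true model $\mathbf j_*\subset\omega=\{1,\dots,k\}$ indexes the nonzero rows of $\Theta$.

For $\mathbf j\subset\omega$ with $k_{\mathbf j}$ elements, let $P_{\mathbf j}$ be the orthogonal projection onto the column space of $X_{\mathbf j}=(x_a,\,a\in\mathbf j)$. Put $Q_{\mathbf j}=I-P_{\mathbf j}$ and $\hat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y/n$. Up to terms free of $\mathbf j$, the criteria of Akaike (1973), Schwarz (1978) and Mallows (1973) are
$$A_{\mathbf j}=n\log|\hat\Sigma_{\mathbf j}|+2pk_{\mathbf j},\qquad B_{\mathbf j}=n\log|\hat\Sigma_{\mathbf j}|+pk_{\mathbf j}\log n,$$
$$C_{\mathbf j}=(n-k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j})+2pk_{\mathbf j}.$$
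Their minimizers over all $2^k$ subsets are denoted by $\hat{\mathbf j}_A$, $\hat{\mathbf j}_B$ and $\hat{\mathbf j}_C$. A rule is *strongly consistent* if almost surely it selects $\mathbf j_*$ for all large $n$. It is *weakly consistent* if it selects $\mathbf j_*$ with probability tending to one.

For fixed $p$ and $k$, the BIC is strongly consistent and the AIC is not (see Nishii, Bai and Krishnaiah, 1988). For fixed $k$ and $p/n\to c>0$, the AIC and $C_p$ can be consistent while the BIC fails (Fujikoshi, Sakurai and Yanagihara, 2014; Yanagihara, Wakaki and Fujikoshi, 2015). Bai, Fujikoshi and Hu (2018), referred to below as BFH, let $k$ grow proportionally to $n$ as well and obtained conditions for strong consistency; see also Bai, Choi, Fujikoshi and Hu (2022).

Both of the last two papers assume $\mathbb Ee_{11}^4<\infty$. BFH regard this assumption as technical and conjecture that a second moment is enough. Bai, Choi, Fujikoshi and Hu (2023) make a similar guess for knock-one-out statistics with delocalized designs. The recent work of Li, Pan and Zhou (2026) and Wang and Zhou (2026) on Hotelling's $T^2$ beyond normality concerns a single statistic. Subset selection requires control of exponentially many statistics at once.

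This paper makes three contributions.

- We extend the main theorem of BFH to errors with $r\in[2,4)$ moments, under explicit conditions on the design (Theorems 3.1 and 3.2). For a well-conditioned design with bounded entries, finite variance suffices for all three criteria.
- We show that the conditions for the AIC and $C_p$ are sharp (Theorem 3.3). For the AIC this includes the constant, which differs by a factor of two between weak and strong consistency. In particular, no moment of order below four suffices for all designs.
- We identify the additional term that heavy tails contribute to the likelihood, for an arbitrary design and uniformly over all submodels (Theorem 3.4).

The thresholds have a simple explanation. The largest squared error can be nearly $n^{\rho}$ times a typical residual sum of squares, where $\rho=4/r-1$. A group of spurious predictors that isolates this observation can gain about $n^\rho$ in $C_{\mathbf j}/n$, but only $\rho\log n$ in $A_{\mathbf j}/n$.

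Our treatment of large errors builds on the regularization of random matrices by diagonal weights and Grothendieck–Pietsch factorization. That idea is due to Le, Levina and Vershynin (2017), Rebrova and Tikhomirov (2018) and Rebrova and Vershynin (2018). We prove an almost sure version with exchangeable weights and the exact dependence on $r$.

Section 2 gives the notation and assumptions, and Section 3 the main results. Sections 4 and 5 contain the proofs, and Section 6 a short discussion. Three auxiliary lemmas are proved in the Appendix.

## 2. Notation and assumptions

The matrices $X$ and $\Theta$ are nonrandom and may change with $n$. We assume the following throughout.

- **(A1)** The size $k_*=k_{\mathbf j_*}\ge1$ is fixed.
- **(A2)** $E$ is the upper left $n\times p$ corner of an infinite i.i.d. array with mean $0$, variance $1$ and $\mathbb E|e_{11}|^r<\infty$, where $2\le r<4$. We write $\rho=4/r-1\in(0,1]$.
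- **(A3)** $X$ has rank $k$.
- **(A4)** $c_n=p/n\to c\in(0,1)$ and $\alpha_k=k/n\to\alpha\in(0,1-c)$.

Errors of the form $E\Sigma^{1/2}$ are covered by replacing $\Theta$ with $\Theta\Sigma^{-1/2}$. The criteria do not depend on the scale of the predictors, so we take $\|x_a\|=1$.

Let $\lambda_n$ be the smallest eigenvalue of $X'X$, and define the *coherence*
$$\mu_n=\lambda_n^{-1}\max_{i,a}x_{ia}^2 .$$
Put $\gamma_1=\limsup\mu_n\log n$ if $\liminf\lambda_n>0$, and $\gamma_1=\infty$ otherwise. To include ill-conditioned designs, also put
$$\gamma_2=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\max_{1\le k_{\mathbf j}\le\delta n}\max_i\,(P_{\mathbf j})_{ii}\log\frac n{k_{\mathbf j}},\qquad \gamma=\min(\gamma_1,\gamma_2).$$
The index $\gamma$ governs the AIC and BIC. For $C_p$ we use the following condition.

- **(D)** $\liminf\lambda_n>0$ and $\mu_n=O(n^{-\rho})$.

Let $\Pi$ be the projection of $\mathbb R^p$ onto the row space of $\Theta$. Some almost sure statements need one more condition.

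- **(S)** There are a constant $C_0$ and a summable sequence $\beta_l\ge0$, both free of $n$, such that $\Pi_{ll}\le\beta_l+C_0/\log n$ for all $l\le p$.

Thus the signal may be concentrated on fixed responses, spread over many responses, or both. Condition (S) excludes a signal concentrated on a few responses that keep changing with $n$.

The noncentrality matrix of a model is $\Phi_{\mathbf j}=n^{-1}\Theta'X'Q_{\mathbf j}X\Theta$. We do not assume that it is bounded or that it diverges.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|z\|_t=(\mathbb E|z|^t)^{1/t}$ for a random variable $z$. The symbol $\preceq$ is the positive semidefinite order, and $M=(1\pm\epsilon)N$ means $(1-\epsilon)N\preceq M\preceq(1+\epsilon)N$. "Eventually" means "almost surely for all large $n$". Random $o(\cdot)$ terms are almost sure unless stated otherwise, and all remainders are uniform over the models under consideration.

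## 3. Main results

Define
$$\phi(x)=\int_0^x\Big\{2c+\log\Big(1-\frac c{1-t}\Big)\Big\}dt,\qquad \chi=2c+\log(1-c),\qquad \psi=2c-\frac{c(1-\alpha)}{1-\alpha-c}.$$
Here $\phi(\alpha)$ and $\psi$ are the quantities $\phi(\alpha,c)$ and $\psi(\alpha,c)$ of BFH. The function $\phi$ is concave, with $\phi(0)=0$ and $\phi'(0)=\chi$. Hence $\phi(\alpha)>0$ implies $\chi>0$.

The signal margins are the following minima over $\mathbf j\ne\mathbf j_*$ with $k_{\mathbf j}\le k_*$:
$$\begin{aligned}
\zeta_n^A&=\min\{\log|I+\Phi_{\mathbf j}|-(k_*-k_{\mathbf j})\chi\},\\
\zeta_n^B&=\min\{\log|I+\Phi_{\mathbf j}|-(k_*-k_{\mathbf j})(c_n\log n+\log(1-c))\},\\
\zeta_n^C&=\min\Big\{\tfrac{1-\alpha}{1-\alpha-c}\operatorname{tr}\Phi_{\mathbf j}-(k_*-k_{\mathbf j})\psi\Big\}.
\end{aligned}$$
They express the signal conditions in Theorems 3.1 and 3.2 of BFH uniformly in $\mathbf j$.

### 3.1. Consistency of the AIC, BIC and $C_p$

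**Theorem 3.1.** *Assume (A1)–(A4) and (S). Consider any one of the following cases.*

1. *$(\hat{\mathbf j},\zeta_n)=(\hat{\mathbf j}_A,\zeta_n^A)$, with $\phi(\alpha)>0$ and $2\rho\gamma<\chi$.*
2. *$(\hat{\mathbf j},\zeta_n)=(\hat{\mathbf j}_B,\zeta_n^B)$, with $\gamma<\infty$.*
3. *$(\hat{\mathbf j},\zeta_n)=(\hat{\mathbf j}_C,\zeta_n^C)$, with $\psi>0$ and (D).*

*If $\liminf\zeta_n>0$, then $\hat{\mathbf j}=\mathbf j_*$ eventually. If $\limsup\zeta_n<0$, then $\hat{\mathbf j}\not\supset\mathbf j_*$ eventually.*

*Moreover, under (A1)–(A4) alone, $\phi(\alpha)<0$ implies $\hat{\mathbf j}_A=\omega$ eventually, and $\psi<0$ implies $\hat{\mathbf j}_C=\omega$ eventually.*

**Theorem 3.2.** *In Theorem 3.1, drop (S) and weaken $2\rho\gamma<\chi$ to $\rho\gamma<\chi$. Then the conclusions hold with probability tending to one.*

**Remark 1.** If the unscaled design has i.i.d. bounded nondegenerate entries, independent of $E$, then almost surely $\liminf\lambda_n>0$ and $\mu_n=O(1/n)$. So (D) holds with $r=2$, and $\gamma=0$. This covers the uniform designs and $t_3$ errors in the simulations of BFH. Their geometrically decaying coefficients satisfy (S).

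If the rows of the design are i.i.d. centered normal with any nonsingular covariance, then $(P_{\mathbf j})_{ii}$ has a beta law. A union bound gives $(P_{\mathbf j})_{ii}\le C(k_{\mathbf j}/n)\log(en/k_{\mathbf j})$ for all $i$ and $\mathbf j\neq\emptyset$ eventually. Hence $\gamma=0$ however ill-conditioned the design is.

**Remark 2.** If $\mathbb Ee_{11}^4<\infty$, the proofs in Section 5 apply with $T=\emptyset$ and with $D$ a small multiple of the identity. Then (S), (D) and the conditions on $\gamma$ are not needed, which recovers the fourth-moment theory.

### 3.2. Sharpness of the conditions

**Theorem 3.3.** *Fix $r\in[2,4)$ and sequences $p,k$ satisfying (A4), and let $\mathbf j_*=\{1\}$. In parts 1–3 assume $\phi(\alpha)>0$. In each part there are a symmetric error law satisfying (A2) and designs with $X'X=I$ that have the stated properties.*

1. *Given $\gamma_0$ with $\rho\gamma_0>\chi$: $\mu_n\log n\to\gamma_0$, and $\hat{\mathbf j}_A\ne\mathbf j_*$ eventually.*
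2. *Given $\gamma_0$ with $2\rho\gamma_0>\chi$: $\mu_n\log n\to\gamma_0$, and almost surely $\hat{\mathbf j}_A\ne\mathbf j_*$ infinitely often.*
3. *$\mu_n\le2/n$, and for a suitable $\Theta$ with $\liminf\zeta_n^A>0$, almost surely $\hat{\mathbf j}_A\ne\mathbf j_*$ infinitely often.*
4. *Given any $b_n\to\infty$: $\mu_n\le b_nn^{-\rho}$ for large $n$, and $\liminf\mathbb P(\hat{\mathbf j}_C=\mathbf j_*)=0$.*

*Parts 1, 2 and 4 hold for every choice of the nonzero row of $\Theta$.*

**Remark 3.** Parts 1 and 2 show that the constants in Theorems 3.2 and 3.1 cannot be improved. For $\chi/(2\rho)<\gamma_0<\chi/\rho$, the AIC can be weakly but not strongly consistent. Part 3 shows that (S) cannot be deleted from Theorem 3.1, and part 4 that the rate in (D) is optimal.

### 3.3. An expansion for arbitrary designs

For each model, put
$$\Xi_{\mathbf j}=n\phi(k_{\mathbf j}/n)-2c_nk_{\mathbf j}-\log\frac{|E'Q_{\mathbf j}E|}{|E'E|}.$$
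This is the amount by which model $\mathbf j$ fits the noise better than the fourth-moment theory predicts.

For an integer $K$, let $L=L_K$ be the $n\times p$ matrix obtained by centering the entries $e_{il}1\{|e_{il}|>K\}$. Define
$$W=(I+LL'/n)^{-1},\qquad \Delta_{\mathbf j}=-\log\frac{|X_{\mathbf j}'WX_{\mathbf j}|}{|X_{\mathbf j}'X_{\mathbf j}|}\ge0 .$$

**Theorem 3.4.** *Under (A1)–(A4) with $r=2$, almost surely,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{\mathbf j\ne\emptyset}\frac{|\Xi_{\mathbf j}-\Delta_{\mathbf j}|}{k_{\mathbf j}}=0\qquad\text{and}\qquad\max_{\mathbf j}|\Xi_{\mathbf j}|=o(n).$$

**Remark 4.** This gives an overfitting criterion for every design. Suppose $\phi(\alpha)>0$, and let
$$\bar\Delta=\limsup_{K}\limsup_n\max_{\mathbf j\supsetneq\mathbf j_*}\frac{\Delta_{\mathbf j}-\Delta_{\mathbf j_*}}{k_{\mathbf j}-k_*}.$$
By (4.1) below, on $\{\bar\Delta<\chi\}$ the true model eventually has a smaller AIC than all its proper supersets. On $\{\bar\Delta>\chi\}$ it loses to one of them infinitely often.

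## 4. Proofs of Theorems 3.1, 3.2 and 3.3

### 4.1. Preliminaries

For $\mathbf j\supset\mathbf j_*$ we have $Q_{\mathbf j}Y=Q_{\mathbf j}E$, so
$$n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})=n\phi(k_{\mathbf j}/n)-n\phi(k_*/n)-\Xi_{\mathbf j}+\Xi_{\mathbf j_*}.\tag{4.1}$$
Adding predictors can only decrease $\hat\Sigma_{\mathbf j}$. Hence, for every $\mathbf j$,
$$A_{\mathbf j}\ge A_{\mathbf j\cup\mathbf j_*}-2pk_*,\qquad C_{\mathbf j}\ge C_{\mathbf j\cup\mathbf j_*}-2pk_*.\tag{4.2}$$
The next four lemmas assume (A1)–(A4). They are proved in Section 5, together with Theorem 3.4.

**Lemma 4.1.** *Suppose $\gamma<\infty$.*

(a) *For fixed $m_0$, $\max_{k_{\mathbf j}\le m_0}|\Xi_{\mathbf j}|=o(1)$.*

(b) *Almost surely, $\limsup_n\max_{\mathbf j\neq\emptyset}\Xi_{\mathbf j}/k_{\mathbf j}\le2\rho\gamma$. For every $\eta>0$, $\mathbb P(\max_{\mathbf j\neq\emptyset}\Xi_{\mathbf j}/k_{\mathbf j}>\rho\gamma+\eta)\to0$.*

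**Lemma 4.2.** *Under (D), $n^{-1}(C_{\mathbf j}-C_{\mathbf j_*})=(k_{\mathbf j}-k_*)(\psi+o(1))$ for all $\mathbf j\supset\mathbf j_*$.*

**Lemma 4.3.** *Fix $m_0$. For $k_{\mathbf j}\le m_0$, let $\mathbf i=\mathbf j\cup\mathbf j_*$ and $m=k_{\mathbf i}-k_{\mathbf j}$. If $\gamma<\infty$, then*
$$n^{-1}(A_{\mathbf j}-A_{\mathbf i})=\log|I+\Phi_{\mathbf j}|-m\chi+o(1).$$
*If (D) holds, then*
$$n^{-1}(C_{\mathbf j}-C_{\mathbf i})=\Big(\frac{1-\alpha}{1-\alpha-c}+o(1)\Big)\operatorname{tr}\Phi_{\mathbf j}-m\psi+o(1).$$
*The remainders tend to zero in probability, and almost surely under (S).*

**Lemma 4.4.** (a) *Let $\delta_n\to0$ be nonrandom. For $\mathbf j\subsetneq\mathbf i$ with $\mathbf i\supset\mathbf j_*$, $k_{\mathbf j}\ge k-\delta_nn$ and $m=k_{\mathbf i}-k_{\mathbf j}\le k_*$,*
$$n^{-1}(A_{\mathbf j}-A_{\mathbf i})\ge-m\phi'(\alpha)-o(1).$$
(b) *For all $\mathbf j$, $n^{-1}(C_{\mathbf j}-C_\omega)\ge(k-k_{\mathbf j})(-\psi-o(1))$.*

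We also use a standard fact:
$$\text{if }\xi_n\to0\text{ a.s., then }\xi_n/\delta_n\to0\text{ a.s. for some nonrandom }\delta_n\downarrow0.\tag{4.3}$$
To see it, choose $n_t\uparrow\infty$ with $\mathbb P(\sup_{n\ge n_t}|\xi_n|>t^{-2})\le2^{-t}$, and put $\delta_n=1/t$ for $n_t\le n<n_{t+1}$.

### 4.2. Proof of Theorem 3.1

If $\gamma<\infty$, then (4.1) and Lemmas 4.1(a) and 4.3 give, for models of bounded size,
$$n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})=\log|I+\Phi_{\mathbf j}|+(k_{\mathbf j}-k_*)\chi+o(1).\tag{4.4}$$

*Case 1.* The ratio $\phi(x)/x$ decreases from $\chi$ to $\phi(\alpha)/\alpha>0$ on $(0,\alpha]$. Choose $\delta>0$ with $\phi(\delta)/\delta>2\rho\gamma$. In (4.1), use Lemma 4.1(b) when $k_{\mathbf j}\le\delta n$, and $\max|\Xi_{\mathbf j}|=o(n)$ otherwise. Together with (4.2), this gives constants $\eta,C>0$ such that eventually
$$n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})\ge\eta k_{\mathbf j}-C\quad\text{for all }\mathbf j.$$
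Only models of bounded size remain, and (4.4) applies to them. Since $\chi>0$, the true model eventually beats every model with $k_{\mathbf j}>k_*$. Over the other models $\mathbf j\ne\mathbf j_*$, the minimum of (4.4) is $\zeta_n^A+o(1)$. Both conclusions follow.

*Case 2.* We have
$$n^{-1}(B_{\mathbf j}-B_{\mathbf j_*})=n^{-1}(A_{\mathbf j}-A_{\mathbf j_*})+(k_{\mathbf j}-k_*)c_n(\log n-2).$$
By (4.1), (4.2) and Lemma 4.1, the first term on the right is eventually at least $-C(k_{\mathbf j}+1)$ for all $\mathbf j$. So the true model eventually beats every model with $k_{\mathbf j}>k_*$. By (4.4), the minimum over the other models $\mathbf j\ne\mathbf j_*$ is $\zeta_n^B+o(1)$.

*Case 3.* Lemma 4.2 and (4.2) exclude all models above a fixed size. For the rest, Lemmas 4.2 and 4.3 give
$$n^{-1}(C_{\mathbf j}-C_{\mathbf j_*})=\Big(\frac{1-\alpha}{1-\alpha-c}+o(1)\Big)\operatorname{tr}\Phi_{\mathbf j}+(k_{\mathbf j}-k_*)\psi+o(1).$$
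We conclude as in Case 1.

*The last assertion.* For $\psi<0$ it is Lemma 4.4(b). Suppose $\phi(\alpha)<0$. Concavity gives $\phi'(\alpha)<0$ and $\phi(x)\ge(x/\alpha)\phi(\alpha)$ on $[0,\alpha]$. By (4.1), (4.2) and Theorem 3.4,
$$n^{-2}(A_{\mathbf j}-A_\omega)\ge\phi(k_{\mathbf j}/n)-\phi(\alpha)-o(1)\quad\text{for all }\mathbf j.$$
Thus $\hat{\mathbf j}_A$ omits $o(n)$ predictors. By (4.3), it eventually omits at most $\delta_nn$ of them for some nonrandom $\delta_n\to0$.

For any such model $\mathbf j\ne\omega$, take $\mathbf i=\mathbf j\cup\mathbf j_*$ if $\mathbf j\not\supset\mathbf j_*$. Otherwise obtain $\mathbf i$ by adding any one predictor. Lemma 4.4(a) gives $A_{\mathbf i}<A_{\mathbf j}$, so $\hat{\mathbf j}_A=\omega$ eventually. ∎

### 4.3. Proof of Theorem 3.2

Repeat the preceding proof with the in-probability statements of Lemmas 4.1(b) and 4.3. In Case 1, choose $\delta$ with $\phi(\delta)/\delta>\rho\gamma$. ∎

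### 4.4. Proof of Theorem 3.3

For parts 1–3, take a symmetric law of variance one with $\mathbb P(|e_{11}|>x)\asymp x^{-r}(\log x)^{-2}$ as $x\to\infty$. It satisfies (A2). Fix a small $\epsilon\in(0,\rho)$ and put $z_n=n^{(1+\rho-\epsilon)/2}$. Then $\mathbb P(|e_{11}|\ge z_n)\ge n^{-2+\epsilon/2}$ for large $n$.

Call row $i$ *wild* if, for some $l\le p$,
$$|e_{il}|\ge z_n\quad\text{and}\quad\sum_{i'\ne i}e_{i'l}^2\le2n.$$
For fixed $l$ these events are disjoint in $i$, because $z_n^2>2n$. By Markov's inequality each has probability at least $n^{-2+\epsilon/2}/2$. The columns are independent, so a prescribed set of at least $an$ rows, $a>0$, contains no wild row with probability at most $\exp(-ac_nn^{\epsilon/2}/2)$. Each prescribed sequence of such sets therefore contains a wild row eventually.

Let row $i$ be wild through column $l$, and let $\ell$ be that column of $L$. The centering constant in $L$ is at most one in absolute value. For fixed $K$ and large $n$,
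$$W_{ii}\le\big((I+\ell\ell'/n)^{-1}\big)_{ii}=\frac{n+\sum_{i'\ne i}\ell_{i'}^2}{n+\|\ell\|^2}\le8n^{-(\rho-\epsilon)}.\tag{4.5}$$

*Part 1.* Hadamard matrices exist in all orders $2^a12^b$. The ratios of consecutive numbers of this form tend to one, since $\log12/\log2$ is irrational. Choose such an order $g\sim(\log n)/\gamma_0$.

Form a block diagonal matrix from $\lceil k/g\rceil$ normalized Hadamard blocks of order $g$, pad it with zero rows, and let $X$ be its first $k$ columns. Then $X'X=I$ and $\mu_n=1/g$. Call blocks $2,\dots,\lfloor k/g\rfloor$ *spurious*.

Suppose that a spurious block contains $w$ wild rows. Let $\mathbf j$ consist of its $g$ predictors and predictor $1$. The column space of $X_{\mathbf j}$ has an orthonormal basis containing the coordinate vectors of those rows. Hadamard's determinant inequality, $W\preceq I$ and (4.5) give
$$\Delta_{\mathbf j}\ge w\{(\rho-\epsilon)\log n-\log8\}.$$
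By (4.1), Theorem 3.4 and Lemma 4.1(a), along the values of $n$ for which such a block exists,
$$\limsup\frac{A_{\mathbf j}-A_{\mathbf j_*}}{ng}\le\chi-w(\rho-\epsilon)\gamma_0.\tag{4.6}$$
Some spurious block contains a wild row eventually. Part 1 follows with $w=1$ and $\epsilon$ small.

*Part 2.* Permute the rows of the same design uniformly at random, independently of the errors and independently for each $n$. There are eventually two wild rows, one in each half of $\{1,\dots,n\}$. Given the errors, they fall in a common spurious block with probability
$$\frac{(\lfloor k/g\rfloor-1)g(g-1)}{n(n-1)}\ge\frac1n$$
for large $n$. By the second Borel–Cantelli lemma this happens infinitely often. By Fubini's theorem, some nonrandom sequence of permutations has the same property almost surely. For that sequence, apply (4.6) with $w=2$.

*Part 3.* The Hartley matrix of order $g$ has entries $g^{-1/2}\{\cos(2\pi ab/g)+\sin(2\pi ab/g)\}$. It is orthogonal, and its squared entries are at most $2/g$. Let $X$ be the first $k$ columns of the Hartley matrix of order $n$.

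Define wild columns by interchanging rows and columns above. A wild column exists eventually. Choosing $l_n\le p$ at random and arguing as in part 2, we find a nonrandom sequence $l_n$ that is almost surely wild infinitely often.

Let the first row of $\Theta$ have the single nonzero entry $t\sqrt n$ in position $l_n$, where $\log(1+t^2)>\chi$. Then $\zeta_n^A=\log(1+t^2)-\chi>0$. Writing $Q=Q_{\mathbf j_*}$, we have
$$n^{-1}(A_\emptyset-A_{\mathbf j_*})=\log\Big\{1+\max_{y\neq0}\frac{(x_1'Ey+t\sqrt n\,y_{l_n})^2}{\|QEy\|^2}\Big\}-2c_n.$$
Without the term containing $t$, the maximum tends to $c/(1-c)$ by Lemma 4.1(a). In particular, $\|Ey\|\le C\|QEy\|$ eventually. Also $\sqrt n\|y\|\le C\|QEy\|$ by (5.4) below. So when $l_n$ is wild,
$$z_n|y_{l_n}|\le\|Ey\|+\sqrt{2n}\,\|y\|\le C\|QEy\|.$$
Since $\sqrt n/z_n\to0$, the term containing $t$ is negligible. Along these $n$, $n^{-1}(A_\emptyset-A_{\mathbf j_*})\to-\chi<0$.

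*Part 4.* Let $g=\lceil2n^\rho/b_n\rceil=o(n^\rho)$. Let the first $k$ rows of $X$ be block diagonal, with Hartley blocks of orders between $g$ and $2g$, and let the other rows be zero. Then $\mu_n\le b_nn^{-\rho}$, and $Q_\omega$ projects onto the last $n-k$ coordinates.

Now put $z_n^2=10ng/(1-\alpha)$, so that $z_n^r=o(n^2)$. Choose $n_t\uparrow\infty$ with $\sum_ttz_{n_t}^r/n_t^2\le1/2$. Place mass $t/n_t^2$ symmetrically at $\pm z_{n_t}$. Place the remaining mass at two symmetric points chosen to make the variance one. This law satisfies (A2).

At $n=n_t$, a given column $e_{\cdot l}$ has an entry of size at least $z_n$ in a block other than the first with probability at least $at/n$, for a constant $a>0$. Independently, $\|Q_\omega e_{\cdot l}\|^2\le2n$ with probability at least $1/2$. With probability tending to one, some column has both properties.

Let $i$ be the row of the large entry, and let $\mathbf j$ consist of its block and predictor $1$. Since
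$$\big(E(E'Q_\omega E)^{-1}E'\big)_{ii}\ge e_{il}^2/\|Q_\omega e_{\cdot l}\|^2,$$
we obtain $n^{-1}(C_{\mathbf j}-C_{\mathbf j_*})\le-(1-\alpha_k)z_n^2/(2n)+4c_ng<0$. ∎

## 5. Proofs of Theorem 3.4 and Lemmas 4.1–4.4

We split $E$ into a matrix with bounded entries, an independent matrix supported on $o(n)$ columns, and a remainder of small norm. The exceptional columns produce $\Delta_{\mathbf j}$, and the other columns produce $\phi$.

We write $o_\star(1)$ for a quantity $\xi_{n,K}$ with $\lim_K\limsup_n|\xi_{n,K}|=0$ almost surely. If such a quantity does not depend on $K$, it is $o(1)$. For a matrix $M$ with $n$ rows and a projection $Q$, put
$$\Gamma_M(Q;U,V)=(M'U+\sqrt nV)'(M'QM)^{-1}(M'U+\sqrt nV).$$

### 5.1. Auxiliary lemmas

We use two published results for corners of an infinite i.i.d. array of centered variables with variance $\sigma^2$ and finite fourth moment.

- If both dimensions of $Z$ are at most $n$, then $\limsup\|Z\|/\sqrt n\le2\sigma$ almost surely (Yin, Bai and Krishnaiah, 1988).
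- If $Z$ is $n\times p$ and $Q$ is a nonrandom projection with $\operatorname{rank}(Q)/n\to1-\alpha>c$, then $\lambda_{\min}(Z'QZ)/n\to\sigma^2(\sqrt{1-\alpha}-\sqrt c)^2$ almost surely (Bai and Silverstein, 1999, Theorem 1.2).

In the next two lemmas, $2\le r<4$ and $q=1/\rho=r/(4-r)$.

**Lemma 5.1.** *Let $Z$ be a corner, with both dimensions at most $n$, of an infinite array of independent copies of a centered variable $z$ with $\|z\|_r<\infty$. There is a matrix $D=\operatorname{diag}(d_i)$, determined by $Z$ and with exchangeable diagonal entries, such that*
$$ZZ'/n\preceq D,\qquad\limsup_n\Big(\frac1n\sum_id_i^q\Big)^{1/q}\le C\|z\|_r^2\quad\text{a.s.},$$
*where $C$ is an absolute constant.*

**Lemma 5.2.** *Let $d_1,\dots,d_n\ge0$ be exchangeable, and let $\mathcal G=\{n^{-1}\sum d_i^q\le\epsilon^q\}$. Let $w_i\in[0,\bar w]$ be nonrandom with $\sum w_i\le S$. For $x>0$:*

(a) $\mathbb P\big(\mathcal G,\ \sum w_i\log(1+d_i)>\epsilon S+x\big)\le e^{-x/(\rho\bar w)}$;

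(b) $\mathbb P\big(\mathcal G,\ \sum w_i\min(d_i,1)>x\big)\le(e\epsilon S/x)^{x/\bar w}$;

(c) *if $\bar w\le Sn^{-\rho}$, then* $\mathbb P\big(\mathcal G,\ \sum w_id_i>C_r\epsilon S\big)\le n^{-3}$.

**Lemma 5.3.** *Let $G$ be $n\times p'$, with i.i.d. entries from a fixed bounded law of mean $0$ and variance $1$. Let $Q$ be a nonrandom projection of rank $N\ge p'+an$, and let*
$$\mathcal E=\{\|G\|\le3\sqrt n,\ G'QG\succeq\kappa^2nI\},$$
*where $a,\kappa>0$. For each $\epsilon>0$ there are $\beta>0$ and $n_0$, depending only on $\epsilon,a,\kappa$ and the law, such that the following hold for $n\ge n_0$.*

(a) $\mathbb P\big(\mathcal E,\ \big|\log|G'QG|-\sum_{l=0}^{p'-1}\log(N-l)\big|>\epsilon n\big)\le e^{-n}$.

(b) *If $U$ and $V$ are nonrandom matrices with $m$ columns, $\|U\|,\|V\|\le1$ and $QU=0$, then*
$$\mathbb P\Big(\mathcal E,\ \Big|\operatorname{tr}\Gamma_G(Q;U,V)-\frac{p'\|U\|_F^2+n\|V\|_F^2}{N-p'}\Big|>\epsilon m\Big)\le e^{-n\min(1,\beta m)}.$$

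The limit in part (b) is that of Lemma 7.1 in BFH. The exponential bound allows us to treat all models at once.

### 5.2. Splitting the errors

Let $\sigma_K=\|e_{11}1\{|e_{11}|>K\}\|_r$, which tends to zero.

*The bounded part.* Replace each $e_{il}$ with $|e_{il}|>K$ by an independent draw from the law of $e_{11}$ given $|e_{11}|\le K$. Standardize the resulting array to mean zero and variance one, and call its $n\times p$ corner $G$.

The entries of $G$ are i.i.d. and bounded, and they are independent of the whole array defining $L$. The entries of $E-G-L$ are i.i.d., bounded and centered, and their variance tends to zero with $K$. Therefore
$$\|E-G-L\|=o_\star(\sqrt n),\qquad\|E-G\|_F=o_\star(n).\tag{5.1}$$
The second relation follows from the strong law applied to the $n\times n$ corners.

*The exceptional columns.* A subscript $T$ selects the columns of $G$, $L$ or $F$ (defined below) indexed by $T$, and the rows of $V$ indexed by $T$. For fixed $K$ we construct $T\subset\{1,\dots,p\}$, determined by $L$, and nonrandom $\tau_n\to0$ such that
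$$|T|\le\tau_nn,\qquad\|L_{T^c}\|\le(3\sigma_K+2/K)\sqrt n\ \text{ eventually},\qquad\pi_T:=\sum_{l\in T}\Pi_{ll}\to0.\tag{5.2}$$
The last convergence is in probability, and is almost sure under (S).

Fix an integer $t$. For $K'>K$, apply Lemma 5.1 with $r=2$ to the transpose of $L_{K'}$. Let $T^t$ be the set of indices whose diagonal weight exceeds $K^{-2}$. Its indicator is exchangeable, and $\limsup|T^t|/p\le CK^2\sigma_{K'}^2$ almost surely. Since $\operatorname{tr}\Pi\le k_*$, Lemma 5.2(b) applied to this indicator lets us choose $K'$ so large that eventually
$$|T^t|\le n/t,\qquad\sum_{l\in T^t}\min(\Pi_{ll},C_0/\log n)\le1/t.$$
Here we take $C_0=1$ if (S) is not assumed. Exchangeability also gives $\limsup\mathbb E\pi_{T^t}\le k_*/(ct)$.

The columns of $L_{K'}$ outside $T^t$ form a matrix of norm at most $\sqrt n/K$. Moreover, $\|L_K-L_{K'}\|\le(2\sigma_K+o(1))\sqrt n$. By the strong law, the first $t$ columns of $L_K$ form a matrix of norm at most $(\sigma_K+o(1))\sqrt n$. Hence $T=T^t\setminus\{1,\dots,t\}$ satisfies the norm bound in (5.2). Under (S), it also satisfies $\pi_T\le1/t+\sum_{l>t}\beta_l$ eventually.

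Choose $n_t\uparrow\infty$ so that, with probability at least $1-2^{-t}$, these eventual bounds hold for all $n\ge n_t$. Require also that $\mathbb E\pi_{T^t}\le2k_*/(ct)$ for $n\ge n_t$. Use the $t$th set for $n_t\le n<n_{t+1}$, replacing it by $\emptyset$ if its size exceeds $n/t$. The Borel–Cantelli lemma gives (5.2).

*The reduced matrix.* Define $F$ by $F_T=G_T+L_T$ and $F_{T^c}=G_{T^c}$. By (5.1) and (5.2),
$$\|E-F\|=o_\star(\sqrt n).\tag{5.3}$$
Let $Q^\circ$ be the projection onto the orthogonal complement of the columns of $(X,L_T)$. It is determined by $L$, has rank $n-k-o(n)$, and satisfies $Q^\circ F=Q^\circ G$. Apply the theorem of Bai and Silverstein conditionally on the array defining $L$, and put $\kappa=(\sqrt{1-\alpha}-\sqrt c)/2$. For all large $K$, eventually,
$$\|G\|\le3\sqrt n,\qquad M'Q_{\mathbf j}M\succeq\kappa^2nI\quad\text{for all }\mathbf j\text{ and }M\in\{E,F,G\}.\tag{5.4}$$
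The constant $\kappa$ does not depend on $K$.

We may now replace $E$ by $F$. Indeed,
$$\{x'\Gamma_E(Q_{\mathbf j};U,V)x\}^{1/2}=\max_{y\ne0}\frac{y'(E'U+\sqrt nV)x}{\|Q_{\mathbf j}Ey\|}.$$
If $\|U\|\le1$ and $\epsilon=\|E-F\|/(\kappa\sqrt n)$, this is at most $(1+\epsilon)(x'\Gamma_Fx)^{1/2}+\epsilon\|x\|$. The same holds with $E$ and $F$ interchanged. Thus, uniformly in $\mathbf j$, $\|U\|\le1$ and $V$,
$$I+\Gamma_E(Q_{\mathbf j};U,V)=(1\pm o_\star(1))\{I+\Gamma_F(Q_{\mathbf j};U,V)\}.\tag{5.5}$$

*The columns in $T$.* Let $\mathcal U_{\mathbf j}$ be the column space of $(X_{\mathbf j},L_T)$. For fixed $K$ and any nonrandom $\delta_n\to0$,
$$\|G_T'G_T/n-I\|=o(1),\qquad\max_{k_{\mathbf j}\le\delta_nn}\|P_{\mathcal U_{\mathbf j}}G_T\|=o(\sqrt n).\tag{5.6}$$
To prove this, condition on $L$. For fixed unit vectors $u$ and $y$, the Bernstein and Hoeffding inequalities show that each of the events
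$$\big|\|G_Ty\|^2-n\big|>\epsilon n,\qquad|u'G_Ty|>\epsilon\sqrt n$$
has probability at most $2e^{-\beta n}$, where $\beta=\beta(\epsilon,K)>0$. There are $e^{o(n)}$ models with $k_{\mathbf j}\le\delta_nn$. The unit spheres of $\mathbb R^T$ and $\mathcal U_{\mathbf j}$ have $1/4$-nets with $e^{o(n)}$ points. A union bound proves (5.6).

*The columns outside $T$.* Let $\tilde Q_{\mathbf i}$ be the projection onto the orthogonal complement of the columns of $(X_{\mathbf i},F_T)$. On the event (5.4) its rank is $n-k_{\mathbf i}-|T|$. The matrix $G_{T^c}'\tilde Q_{\mathbf i}G_{T^c}$ is a Schur complement in $F'Q_{\mathbf i}F$, so it is at least $\kappa^2nI$. Put $\nu_{\mathbf i}=n-k_{\mathbf i}-p$.

Consider a family of triples $(\mathbf i,U,V)$, where $U$ and $V$ have $m\ge1$ columns. Call it *admissible* if it has at most $2^n$ members and, for each fixed $m_0$, at most $e^{o(n)}$ members with $m\le m_0$.

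Suppose that the family is admissible and determined by $(L,G_T)$, with $\|U\|,\|V\|\le1$ and $\tilde Q_{\mathbf i}U=0$. Given $(L,G_T)$, the matrix $G_{T^c}$ has i.i.d. entries. Lemma 5.3(b), a union bound and $|T|=o(n)$ give
$$\Gamma_{G_{T^c}}(\tilde Q_{\mathbf i};U,V)=\frac{pU'U+nV'V}{\nu_{\mathbf i}}+R,\qquad\operatorname{tr}R=o(m).\tag{5.7}$$
For bounded $m$ we also have $\|R\|=o(1)$. This follows by polarization, applying the same bound to single columns and to normalized sums of two columns.

### 5.3. Proof of Theorem 3.4

*Step 1: an error of order $o(n)$.* Lemma 5.3(a) and a union bound give
$$\log|G'Q_{\mathbf j}G|=\sum_{l=0}^{p-1}\log(n-k_{\mathbf j}-l)+o(n)\quad\text{for all }\mathbf j.$$
By concavity of the log determinant, (5.4) and (5.1),
$$\big|\log|E'Q_{\mathbf j}E|-\log|G'Q_{\mathbf j}G|\big|\le\frac{\|E-G\|_F(\|E\|_F+\|G\|_F)}{\kappa^2n}=o_\star(n).$$
Finally,
$$\sum_{l=0}^{p-1}\log\frac{n-k_{\mathbf j}-l}{n-l}=\sum_{t=0}^{k_{\mathbf j}-1}\log\Big(1-\frac p{n-t}\Big)=n\phi(k_{\mathbf j}/n)-2c_nk_{\mathbf j}+o(n).$$
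Since $\Xi_{\mathbf j}$ does not depend on $K$, this proves $\max|\Xi_{\mathbf j}|=o(n)$.

*Step 2: large models.* Let the columns of $U_{\mathbf j}$ be an orthonormal basis of the column space of $X_{\mathbf j}$, and put $W_T=(I+L_TL_T'/n)^{-1}$. By (5.2), $W=(1\pm o_\star(1))W_T$, so
$$\Delta_{\mathbf j}=-\log|U_{\mathbf j}'W_TU_{\mathbf j}|+o_\star(k_{\mathbf j}).\tag{5.8}$$
By interlacing and the inequality of the means, the first term on the right lies between $0$ and
$$-\log|W_T|\le|T|\log\Big(1+\frac{\|L\|_F^2}{n|T|}\Big)=o(n),$$
where the bound is read as zero if $T=\emptyset$. For fixed $K$, use (4.3) to choose $\delta_n\to0$ such that $\max|\Xi_{\mathbf j}|$ and $\log|W_T|$ are both $o(\delta_nn)$. Then $\Xi_{\mathbf j}-\Delta_{\mathbf j}=o_\star(k_{\mathbf j})$ for $k_{\mathbf j}>\delta_nn$.

*Step 3: small models.* Let $1\le k_{\mathbf j}\le\delta_nn$. Since $|E'E|/|E'Q_{\mathbf j}E|=|I+\Gamma_E(Q_{\mathbf j};U_{\mathbf j},0)|$, relation (5.5) and Schur's formula give
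$$\log\frac{|E'Q_{\mathbf j}E|}{|E'E|}=\log\frac{|F_T'Q_{\mathbf j}F_T|}{|F_T'F_T|}+\log\frac{|G_{T^c}'\tilde Q_{\mathbf j}G_{T^c}|}{|G_{T^c}'\tilde Q_\emptyset G_{T^c}|}+o_\star(k_{\mathbf j}).\tag{5.9}$$

Expanding the Gram determinant of $(U_{\mathbf j},F_T)$ in two ways shows that the first ratio on the right equals $|U_{\mathbf j}'\tilde Q_\emptyset U_{\mathbf j}|$. For $u$ in the column space of $X_{\mathbf j}$, the vector $u-L_Ty$ lies in $\mathcal U_{\mathbf j}$. So (5.6) gives
$$\begin{aligned}
u'\tilde Q_\emptyset u&=\min_y\|u-L_Ty-G_Ty\|^2\\
&=(1\pm o(1))\min_y\{\|u-L_Ty\|^2+n\|y\|^2\}=(1\pm o(1))\,u'W_Tu.
\end{aligned}$$
The error is relative, so we may take determinants even if $W_T$ has very small eigenvalues. With (5.8),
$$\log\frac{|F_T'Q_{\mathbf j}F_T|}{|F_T'F_T|}=-\Delta_{\mathbf j}+o_\star(k_{\mathbf j}).\tag{5.10}$$

For the second ratio in (5.9), add the predictors in increasing order. If $\mathbf i^-$ is $\mathbf i$ without its largest element, then $\tilde Q_{\mathbf i^-}=\tilde Q_{\mathbf i}+u_{\mathbf i}u_{\mathbf i}'$ for a unit vector $u_{\mathbf i}$ determined by $(L,G_T)$. The triples $(\mathbf i,u_{\mathbf i},0)$ with $1\le k_{\mathbf i}\le\delta_nn$ form an admissible family. By (5.7), each step changes the log determinant by
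$$-\log\{1+\Gamma_{G_{T^c}}(\tilde Q_{\mathbf i};u_{\mathbf i},0)\}=\log(1-c)+o(1).$$
Thus (5.9) equals $k_{\mathbf j}\log(1-c)-\Delta_{\mathbf j}+o_\star(k_{\mathbf j})$. In this range $n\phi(k_{\mathbf j}/n)-2c_nk_{\mathbf j}=k_{\mathbf j}\log(1-c)+o(k_{\mathbf j})$, which completes the proof. ∎

### 5.4. Proof of Lemma 4.1

Apply Lemma 5.1 to $L$. Then $LL'/n\preceq D$, and the event $\mathcal G$ of Lemma 5.2 holds eventually with $\epsilon=\epsilon_K:=C\sigma_K^2+1/K$.

Write $h_i=(P_{\mathbf j})_{ii}$. We have $W\succeq(I+D)^{-1}$. Choose $U_{\mathbf j}$ so that $U_{\mathbf j}'(I+D)^{-1}U_{\mathbf j}$ is diagonal, and apply Jensen's inequality to each diagonal entry. This gives
$$\Delta_{\mathbf j}\le\sum_ih_i\log(1+d_i).\tag{5.11}$$
Also $P_{\mathbf j}\preceq\lambda_n^{-1}X_{\mathbf j}X_{\mathbf j}'$, so
$$h_i\le\lambda_n^{-1}\sum_{a\in\mathbf j}x_{ia}^2.\tag{5.12}$$

(a) If $\gamma<\infty$ and $k_{\mathbf j}\le m_0$, then $h_i\le C/\log n$. Fix $x\in(0,1)$. For large $K$, Lemma 5.2(b) gives
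$$\mathbb P\Big(\mathcal G,\ \sum_ih_i\min(d_i,1)>x\Big)\le n^{-m_0-2}.$$
Since $I-W\preceq\operatorname{diag}(\min(d_i,1))$, eventually $U_{\mathbf j}'WU_{\mathbf j}\succeq(1-x)I$ for all these models. As $x$ is arbitrary,
$$\max_{1\le k_{\mathbf j}\le m_0}\Delta_{\mathbf j}=o_\star(1).\tag{5.13}$$
Theorem 3.4 now gives (a).

(b) Fix $\gamma'>\gamma$ and $\theta>1$.

Suppose first that $\gamma=\gamma_1$. For each predictor $a$, apply Lemma 5.2(a) with $w_i=x_{ia}^2/\lambda_n$, $\bar w=\gamma'/\log n$ and $x=\theta\rho\gamma'$. By (5.11) and (5.12),
$$\mathbb P\Big(\mathcal G,\ \max_{\mathbf j\ne\emptyset}\frac{\Delta_{\mathbf j}}{k_{\mathbf j}}>\frac{\epsilon_K}{\lambda_n}+\theta\rho\gamma'\Big)\le n^{1-\theta}.$$

Suppose next that $\gamma=\gamma_2$. For small $\delta$ and large $n$, a model of size $m\le\delta n$ has $h_i\le\gamma'/\log(n/m)$. Lemma 5.2(a) with $w_i=h_i$ and $x=\theta\rho\gamma'm$ gives
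$$\mathbb P\Big(\mathcal G,\ \max_{1\le k_{\mathbf j}\le\delta n}\frac{\Delta_{\mathbf j}}{k_{\mathbf j}}>\epsilon_K+\theta\rho\gamma'\Big)\le\sum_{1\le m\le\delta n}\{e(m/n)^{\theta-1}\}^m=O(n^{1-\theta}).$$
The last step holds once $e^\theta\delta^{\theta-1}\le1/2$, because consecutive terms then have ratio at most $1/2$. For $k_{\mathbf j}>\delta n$, (5.11) gives $\Delta_{\mathbf j}/k_{\mathbf j}\le\epsilon_K/\delta$ on $\mathcal G$.

In both cases the probability bound tends to zero for $\theta>1$ and is summable for $\theta>2$. Apply Theorem 3.4 and let $K\to\infty$. Then let $\gamma'\downarrow\gamma$, and let $\theta\downarrow1$ or $\theta\downarrow2$ respectively. ∎

### 5.5. Proofs of Lemmas 4.2–4.4

**Lemma 5.4.** *Consider an admissible family of nonrandom triples $(\mathbf i,U,V)$ with $U'U=I_m$ and $Q_{\mathbf i}U=0$, where $V$ is an arbitrary $p\times m$ matrix. Write $\Gamma=\Gamma_E(Q_{\mathbf i};U,V)$ and $\nu=\nu_{\mathbf i}$.*

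(a) *$\operatorname{tr}\Gamma\ge m(p/\nu-o(1))$. For bounded $m$, $\Gamma\succeq(p/\nu-o(1))I$.*

(b) *Suppose in addition that*
$$\operatorname{tr}\Gamma_{F_T}(Q_{\mathbf i};U,0)=o_\star(m).\tag{5.14}$$
*If $V=0$, then $\operatorname{tr}\Gamma=m(p/\nu+o(1))$. If $m$ is bounded and $\Pi V=V$, then $\Gamma=(1\pm o(1))(pI+nV'V)/\nu$, where the remainder tends to zero in probability, and almost surely under (S).*

*Proof.* By (5.5) it suffices to treat $\Gamma_F$, allowing errors $o_\star(1)$. Put
$$U_1=Q_{\mathbf i}F_T(F_T'Q_{\mathbf i}F_T)^{-1}(F_T'U+\sqrt nV_T),\qquad\Lambda=U_1'U_1=\Gamma_{F_T}(Q_{\mathbf i};U,V_T).$$
Then $U'U_1=0$ and $\tilde Q_{\mathbf i}(U-U_1)=0$. Block inversion gives
$$\Gamma_F=\Lambda+\Gamma_{G_{T^c}}(\tilde Q_{\mathbf i};U-U_1,V_{T^c}).$$

Let $H=I+\Lambda+V_{T^c}'V_{T^c}/c_n\succeq I$. The matrices $(U-U_1)H^{-1/2}$ and $V_{T^c}H^{-1/2}$ have norm at most one and are determined by $(L,G_T)$. Applying (5.7) to them yields
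$$\Gamma_F=\Lambda+H^{1/2}MH^{1/2},\qquad M=(p/\nu)I+R,$$
with $R$ as in (5.7). By (5.4), $0\preceq M\preceq16\kappa^{-2}I$.

Part (a) follows from $\Lambda\succeq0$ and $H\succeq I$. If $V=0$, then
$$\operatorname{tr}\Gamma_F=\operatorname{tr}M+\operatorname{tr}\Lambda+\operatorname{tr}(\Lambda M),$$
and (5.14) gives the first claim of (b).

If $\Pi V=V$, then $V_T'V_T\preceq\pi_TV'V$. Consequently,
$$\Lambda\preceq2\Gamma_{F_T}(Q_{\mathbf i};U,0)+2\kappa^{-2}\pi_TV'V.$$
For bounded $m$, the matrix $\Gamma_F$ therefore equals $(p/\nu)(I+V'V/c_n)$ up to a relative error $o_\star(1)+O(\pi_T)$. Now use (5.2). ∎

To apply this lemma, let $\mathbf j\subsetneq\mathbf i$ with $\mathbf i\supset\mathbf j_*$, and let $m=k_{\mathbf i}-k_{\mathbf j}$. Choose $U$ with $U'U=I_m$ and $UU'=P_{\mathbf i}-P_{\mathbf j}$, and put $V=n^{-1/2}\Theta'X'U$. Then $\Pi V=V$, $VV'=\Phi_{\mathbf j}$, and
$$\begin{aligned}
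n^{-1}(A_{\mathbf j}-A_{\mathbf i})&=\log|I+\Gamma_E(Q_{\mathbf i};U,V)|-2c_nm,\\
n^{-1}(C_{\mathbf j}-C_{\mathbf i})&=(1-\alpha_k)\operatorname{tr}\Gamma_E(Q_\omega;U,V)-2c_nm.
\end{aligned}\tag{5.15}$$
The families arising in Lemmas 4.2–4.4 are all admissible.

*Proof of Lemma 4.4.* Insert Lemma 5.4(a) in (5.15). In both parts $p/\nu\to c/(1-\alpha-c)$. ∎

*Proof of Lemma 4.2.* Under (D), apply Lemma 5.2(c) with $w_i=x_{ia}^2/\lambda_n$ for each $a$. With (5.12), this gives $\operatorname{tr}(P_{\mathbf i}D)=o_\star(k_{\mathbf i})$ for all $\mathbf i\ne\emptyset$.

Also $\|P_{\mathbf i}G_T\|_F^2/n=o(k_{\mathbf i})$. For $k_{\mathbf i}\le\sqrt{\tau_n}\,n$ this follows from (5.6), and otherwise from $\|G_T\|_F^2/n\le9|T|$. Hence
$$\operatorname{tr}\Gamma_{F_T}(Q_\omega;U,0)\le\frac{\|P_{\mathbf i}F_T\|_F^2}{\kappa^2n}\le\frac2{\kappa^2}\Big\{\frac{\|P_{\mathbf i}G_T\|_F^2}n+\operatorname{tr}(P_{\mathbf i}D)\Big\}=o_\star(k_{\mathbf i}).\tag{5.16}$$
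Take the smaller model in (5.15) to be $\mathbf j_*$. Then $V=0$ and $k_{\mathbf i}\le(k_*+1)m$, so Lemma 5.4(b) applies and gives the result. ∎

*Proof of Lemma 4.3.* The case $m=0$ is trivial. Otherwise, by (5.15) and Lemma 5.4(b), we only need to check (5.14). For $C_p$ this is (5.16). For the AIC, (5.10) and (5.13) give
$$\operatorname{tr}\Gamma_{F_T}(Q_{\mathbf i};U,0)\le|I+\Gamma_{F_T}(Q_{\mathbf i};U_{\mathbf i},0)|-1=\frac{|F_T'F_T|}{|F_T'Q_{\mathbf i}F_T|}-1=o_\star(1).$$
Thus $I+\Gamma_E(Q_{\mathbf i};U,V)=(1\pm o(1))(I+V'V)/(1-c)$, and $|I+V'V|=|I+\Phi_{\mathbf j}|$. ∎

## 6. Conclusion and discussion

The fourth moment in the theory of BFH is needed because the design and the signal directions are unrestricted. With fewer moments, the same consistency regions hold once the leverages are small. The AIC tolerates coherence of order $1/\log n$, up to an explicit constant, whereas $C_p$ can require order $n^{1-4/r}$. In this worst-case sense the likelihood criteria are far less sensitive to heavy tails than $C_p$.

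Our thresholds are sharp over classes of designs. For an individual design, Remark 4 characterizes overfitting by the AIC away from the boundary, but we have no analogous characterization for $C_p$. We have not settled the boundary cases $\rho\gamma=\chi$ and $2\rho\gamma=\chi$, and we do not claim that $\gamma<\infty$ is necessary for the BIC. Errors of infinite variance, and heavy-tailed errors combined with a growing true model, are not covered.

## Appendix A. Proof of Lemma 5.1

Put $s=r/2\in[1,2)$ and $\|Z\|_{2\to s}=\max_{\|v\|_2=1}\|Zv\|_s$. Let $s'$ and $q'$ be the conjugate exponents of $s$ and $q$. Then $s'=2q'$.

*Step 1: factorization.* We use the $\pi/2$ argument of Nesterov (1998). By convex duality, which applies because the minimization is strictly feasible,
$$\min\{\|d\|_q:\operatorname{diag}(d)\succeq ZZ'/n\}=\max\{\operatorname{tr}(ZZ'\Omega)/n:\Omega\succeq0,\ \|(\Omega_{ii})_i\|_{q'}\le1\}.$$
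Write $\Omega=\operatorname{diag}(t)\Omega_0\operatorname{diag}(t)$, where $\Omega_0$ is a correlation matrix and $\|t\|_{s'}\le1$. Let $\xi$ be the vector of signs of an $N(0,\Omega_0)$ vector. Then $\mathbb E\xi\xi'=\frac2\pi\arcsin[\Omega_0]$, with the arcsine taken entrywise. By the power series of the arcsine and Schur's product theorem, this matrix is at least $\frac2\pi\Omega_0$. Hence
$$\operatorname{tr}(ZZ'\Omega)\le\frac\pi2\,\mathbb E\|Z'\operatorname{diag}(t)\xi\|^2\le\frac\pi2\|Z\|_{2\to s}^2.$$

Among the minimizers $d$, choose the unique one of least Euclidean norm. This choice commutes with permutations of the rows of $Z$, so its coordinates are exchangeable. Since $4/r-1=1/q$, it remains to prove
$$\limsup_nn^{-2/r}\|Z\|_{2\to s}\le C\|z\|_r\quad\text{a.s.}\tag{A.1}$$
The norm increases with the corner, so we may take $Z$ to be $n\times n$ with $n$ a power of two. We may also assume $\|z\|_r=1$.

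*Step 2: the expectation.* Let $M$ be an $n\times n$ matrix of independent copies of a centered variable $y$. Then
$$\mathbb E\|M\|_{2\to1}\le3n\|y\|_2,\qquad\mathbb E\|M\|_{2\to2}\le C\sqrt n\,\|y\|_4.\tag{A.2}$$
For the first bound, let $M_i$ be the rows of $M$ and let $\xi_i$ be independent random signs. Symmetrization and contraction give
$$\mathbb E\max_{\|v\|=1}\sum_i|\langle M_i,v\rangle|\le n\|y\|_2+2\,\mathbb E\Big\|\sum_i\xi_iM_i\Big\|\le3n\|y\|_2.$$
The second bound is the i.i.d. case of the theorem of Latała (2005). Both extend to complex entries and vectors with larger constants.

Let $\vartheta=2-4/r$, so that $1/s=1-\vartheta/2$. For complex $w$ with $0\le\Re w\le1$, put
$$f_w(x)=\operatorname{sgn}(x)|x|^{r(1/2-w/4)},\qquad M(w)=\big(f_w(z_{il})-\mathbb Ef_w(z)\big)_{i,l}.$$
For each outcome this is a bounded analytic family, and $M(\vartheta)=Z$. Define $J(w)=\|M(w)\|_{2\to1}/n$ when $\Re w=0$, and $J(w)=\|M(w)\|_{2\to2}/\sqrt n$ when $\Re w=1$. On these two lines $\|f_w(z)\|_2=1$ and $\|f_w(z)\|_4=1$ respectively. So (A.2) gives $\mathbb EJ(w)\le C$.

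The interpolation theorem of Stein (1956) bounds $\log(n^{-1/s}\|M(\vartheta)\|_{2\to s})$ by the average of $\log J$ over the boundary of the strip, with respect to harmonic measure at $\vartheta$. By Jensen's inequality and Fubini's theorem,
$$\mathbb E\|Z\|_{2\to s}\le Cn^{2/r}\|z\|_r.\tag{A.3}$$
For $r=2$ this is already contained in (A.2).

*Step 3: the almost sure bound.* Summing over powers of two, and using $\mathbb E|z|^r<\infty$ and $r<4$, we have
$$\sum_nn^2\,\mathbb P(|z|>n^{2/r})<\infty,\qquad\sum_nn^{2-8/r}\,\mathbb E\big[z^41\{|z|\le n^{2/r}\}\big]<\infty.$$
By the first series, truncating the entries at $n^{2/r}$ eventually leaves $Z$ unchanged. The truncated entries have mean $O(n^{2/r-2})$. Centering them therefore changes the norm by $O(n^{4/r-3/2})=o(n^{2/r})$.

We use the following case of the inequality of Einmahl and Li (2008; Theorem 4 of the arXiv version). For independent centered elements $Z_i$ of a separable Banach space,
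$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge2\,\mathbb E\Big\|\sum Z_i\Big\|+t\Big)\le e^{-t^2/(3v)}+Ct^{-4}\sum\mathbb E\|Z_i\|^4,$$
where $v=\sup_{\|f\|\le1}\sum\mathbb Ef(Z_i)^2$ and $f$ ranges over linear functionals.

Apply it to the $n^2$ truncated and centered entries, each viewed as a matrix with one nonzero entry. The dual unit ball is the convex hull of the maps $M\mapsto u'My$ with $\|u\|_{s'}\le1$ and $\|y\|_2\le1$. Hence $v\le n^{4/r-1}$. With $t=n^{2/r}$, the bound is $e^{-n/3}$ plus a constant multiple of the general term of the second series. Together with (A.3) for the truncated variable and the Borel–Cantelli lemma, this proves (A.1). ∎

## Appendix B. Proof of Lemma 5.2

Condition on the order statistics of $(d_i)$, which determine $\mathcal G$, and suppose that $\mathcal G$ holds. The vector $(d_i)$ is then a uniform permutation of fixed numbers. Such a vector is negatively associated (Joag-Dev and Proschan, 1983), so
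$$\mathbb E\prod f_i(d_i)\le\prod\mathbb Ef_i(d_i)$$
for nonnegative nondecreasing functions $f_i$. The upper tail bounds of Chernoff and Bennett therefore hold as for independent variables.

(a) By Jensen's and Minkowski's inequalities,
$$\mathbb E\prod_i(1+d_i)^{qw_i/\bar w}\le\{\mathbb E(1+d_1)^q\}^{S/\bar w}\le e^{q\epsilon S/\bar w}.$$
Now apply Markov's inequality.

(b) The variables $w_i\min(d_i,1)/\bar w$ lie in $[0,1]$, and their means add up to at most $\epsilon S/\bar w$. The claim is Chernoff's bound.

(c) If $\rho=1$, then $\sum w_id_i\le\epsilon S$ on $\mathcal G$. Otherwise put $a=\min(\rho,1-\rho)>0$. Since $d_i\le\epsilon n^\rho$, each term $w_id_i$ is at most $\epsilon S$, and the mean of the sum is also at most $\epsilon S$. Moreover, $\mathbb Ed_1^2\le\epsilon^2\max(1,n^{2\rho-1})$, so $\sum\mathbb E(w_id_i)^2\le(\epsilon S)^2n^{-a}$. Bennett's inequality gives
$$\mathbb P\Big(\sum w_id_i>(1+t)\epsilon S\Big)\le(en^{-a}/t)^t.$$
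Take $t=3/a$. ∎

## Appendix C. Proof of Lemma 5.3

(a) We express the determinant through distances to subspaces, as in Tao and Vu (2006). Let $g_l$ be the columns of $G$. Let $R_l$ project onto the part of the range of $Q$ orthogonal to $Qg_1,\dots,Qg_{l-1}$. Then $|G'QG|=\prod_l\|R_lg_l\|^2$.

Call $l$ *bad* if $\big|\|R_lg_l\|^2-\operatorname{tr}R_l\big|>\eta n$. By the Hanson–Wright inequality, the conditional probability of this event given the earlier columns is at most $2e^{-\beta n}$, where $\beta>0$ depends on $\eta$ and the law. The probability of at least $l_0$ bad indices is thus at most $(2ne^{-\beta n})^{l_0}$. For a large constant $l_0$ and large $n$, this is at most $e^{-n}$.

On $\mathcal E$ we have $\operatorname{tr}R_l=N-l+1\ge an$ and $\kappa^2n\le\|R_lg_l\|^2\le9n$. So a bad index contributes $O(1)$ to the error in the logarithm, and any other index contributes $O(\eta/a)$. Take $\eta$ small.

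(b) Let $M=G/\sqrt n$ and $\eta>0$, and put
$$H=(M'QM+\eta I)^{-1},\quad Z=H(M'U+V),\quad R=U-QMZ,\quad f=\operatorname{tr}\{(M'U+V)'Z\}.$$
On $\mathcal E$,
$$0\le\operatorname{tr}\Gamma_G(Q;U,V)-f\le16\kappa^{-4}\eta m.\tag{C.1}$$
Below, $C$ may depend on $\eta$ and the law. Note that $\|Z\|+\|R\|\le C(1+\|M\|)$.

*The mean.* We remove one column at a time, as in BFH. By additivity we may assume $m=1$, with $U=u$ and $V=v$. Let $m_l$ be the $l$th column of $M$, and let a subscript $(l)$ denote a quantity computed without that column. Put
$$r_l=u-QM_{(l)}Z_{(l)},\qquad S_l=Q-QM_{(l)}H_{(l)}M_{(l)}'Q.$$
Both are independent of $m_l$, and $0\preceq S_l\preceq I$. Block inversion gives
$$H_{ll}=(\eta+m_l'S_lm_l)^{-1},\qquad f=\sum_lH_{ll}(m_l'u+v_l)(m_l'r_l+v_l).$$

Let $\bar H_l=(\eta+\operatorname{tr}S_l/n)^{-1}$. The variance bound for quadratic forms gives $\|H_{ll}-\bar H_l\|_2\le Cn^{-1/2}$. Each of the two linear factors has $L^4$ norm at most $C(n^{-1/2}+|v_l|)$. Since $Qu=0$, we have $u'r_l=\|u\|^2$. Therefore
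$$\mathbb Ef=(p'\|u\|^2/n+\|v\|^2)\,\mathbb E\bar H_1+O(n^{-1/2}).$$

Next, $\operatorname{tr}S_l=N-p'+1+\eta\operatorname{tr}H_{(l)}$. Hence $\bar H_l\le n/(N-p')\le1/a$, and so $\mathbb EH_{ll}\le1/a+o(1)$. The same bound for $p'-1$ columns gives $\mathbb E\operatorname{tr}H_{(1)}/n\le1/a+o(1)$. It follows that
$$0\le\frac n{N-p'}-\mathbb E\bar H_1\le a^{-2}(1+1/a)\eta+o(1).$$
For general $m$ we obtain, with $C_a$ depending only on $a$,
$$\Big|\mathbb Ef-\frac{p'\|U\|_F^2+n\|V\|_F^2}{N-p'}\Big|\le(C_a\eta+o(1))m.\tag{C.2}$$

*Concentration.* The matrix $Z$ maximizes the concave quadratic
$$2\operatorname{tr}\{Z'(M'U+V)\}-\|QMZ\|_F^2-\eta\|Z\|_F^2,$$
and the maximum is $f$. Change the $(i,l)$ entry of $M$ by $t$, where $|t|\le Cn^{-1/2}$, and mark the new quantities with a tilde. Let $R_i$ and $Z_l$ denote rows, and let $\mathbf e_i$ and $\mathbf e_l$ be coordinate vectors. Completing the square at $Z$ gives
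$$\tilde f-f=2t(RZ')_{il}-t^2Q_{ii}\|Z_l\|^2+t^2\big\|\tilde H^{1/2}(\mathbf e_lR_i-\tilde M'Q\mathbf e_iZ_l)\big\|_F^2.$$
Since $\|\tilde H\|\le1/\eta$ and $\|\tilde H^{1/2}\tilde M'Q\|\le1$,
$$|\tilde f-f|\le Cn^{-1/2}|(RZ')_{il}|+Cn^{-1}(\|R_i\|^2+\|Z_l\|^2).$$
The sum of the squares of these bounds over all $(i,l)$ is at most $\mathcal V:=C(m/n)(1+\|M\|)^4$.

The moment form of the Efron–Stein inequality (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2) gives $\|f-\mathbb Ef\|_b\le C\sqrt b\,\|\mathcal V^{1/2}\|_b$ for $b\ge2$. It applies whenever $\mathcal V$ bounds the sum of squared changes under resampling of single coordinates.

A net argument gives $\mathbb P(\|M\|>C+x)\le2e^{-nx^2/C}$. Hence $\|(1+\|M\|)^2\|_b\le C$ for $b\le n$, and
$$\|f-\mathbb Ef\|_b\le C_1\sqrt{bm/n},\qquad2\le b\le n.$$
Put $\beta=\{\epsilon/(3eC_1)\}^2$ and $b=n\min(1,\beta m)$. Markov's inequality gives
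$$\mathbb P(|f-\mathbb Ef|>\epsilon m/3)\le e^{-b}.$$
Choosing $\eta$ at the outset so that (C.1) and (C.2) are each at most $\epsilon m/3$ for large $n$ completes the proof. ∎
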